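# All Limit Laws of the Alloy-type Random Energy Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the random energy model with $\lfloor e^n\rfloor$ independent energy levels whose law is a mixture of the normal laws $\mathcal N(na,n\sigma^2)$. The mixing measure is arbitrary but does not depend on $n$. For two components, Molchanov and Panov found normal and stable fluctuations of the partition function. We determine how far this picture extends, by describing all non-degenerate limits of the centred and scaled partition function along the full sequence $n$. For a finite mixture, the limit is normal or stable at every temperature. For mixtures with $\sigma$ bounded away from zero, the possible limits are exactly the mixed stable laws without negative jumps. For unrestricted mixtures, exactly one more family appears. Its members have a semistable factor, which may be accompanied by stable factors of smaller index, but never by one of larger index or by a normal one. Each of these limits is attained by a mixture of countably many normal laws.

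**Keywords:** random energy model, normal mixtures, stable distribution, semistable distribution, Urbanik class.

## 1. Introduction

The object of this paper is the partition function

$$\mathcal S_n(\beta)=\sum_{j=1}^{\lfloor e^n\rfloor}e^{\beta\sqrt n Z_j},\qquad \beta>0, \tag{1}$$

in which $Z_1,Z_2,\dots$ are independent with the common distribution function

$$F_\mu(x)=\int\Phi\Big(\frac{x-\sqrt n\,a}{\sigma}\Big)\,\mu(da,d\sigma). \tag{2}$$

Here $\Phi$ is the standard normal distribution function, and $\mu$ is a probability measure on $\mathbb H=\mathbb R\times(0,\infty)$ that does not depend on $n$. We call $\mu$ an *alloy* and the points $(a,\sigma)$ its *components*. An alloy is *finite*, *countable* or *compact* if it is carried by a subset of $\mathbb H$ with that property.

A single component gives Derrida's random energy model (REM) [4]. For $(a,\sigma)=(0,1)$, the fluctuations of (1) are normal if $\beta\le\sqrt2/2$ and stable with index $\sqrt2/\beta$ otherwise, by the work of Bovier, Kurkova and Löwe [2]. The same alternative was later found for many non-Gaussian energies [1, 3, 8]. Grabchak and Molchanov [7] introduced two-component alloys and computed their free energy. Molchanov and Panov [12] studied the fluctuations. Their phase diagram is much richer than that of the REM, but the limit laws in it are again normal or stable.

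We ask how far this conclusion extends, and what replaces it when it fails. Call a non-degenerate law $L$ a *limit law of $\mu$ at $\beta$* if

$$\frac{\mathcal S_n(\beta)-A_n}{B_n}\xrightarrow{d}L \tag{3}$$

for some constants $A_n\in\mathbb R$ and $B_n>0$. Throughout, $n\to\infty$ along **all** positive integers. The classical theory says only that $L$ is infinitely divisible and has no negative jumps.

We find the set of limit laws exactly. The normal–stable alternative holds for all finite alloys and fails for countable ones, even compact ones. If $\sigma$ is bounded away from zero, the limits are precisely the mixed stable laws defined in Section 2. If nothing is assumed, a semistable factor can also occur, and it then excludes all stable factors of larger index, including the normal one.

The restrictions on $L$ need no regularity or moment condition on $\mu$. They come from a functional equation obtained by comparing the systems of sizes $n$ and $n+1$. Explicit constructions show that there are no other restrictions.

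Section 2 introduces the laws that will appear. Section 3 treats finite alloys and gives a first counterexample. The classification is stated in Section 4 and proved in Section 5. Appendix A describes the closest earlier work.

## 2. Mixed stable and semistable laws

Let $v\ge0$, and let $\Lambda:\mathbb R\to[0,\infty)$ be non-increasing and right-continuous, with

$$\Lambda(+\infty)=0,\qquad\int_{-\infty}^0e^{2\beta u}\Lambda(u)\,du<\infty. \tag{4}$$

We write $\mathrm{ID}_\beta(v,\Lambda)$ for an infinitely divisible law with Gaussian variance $v$ and Lévy measure $\nu$ on $(0,\infty)$ given by $\nu((e^{\beta u},\infty))=\Lambda(u)$. The drift is left unspecified, since $A_n$ can change it at will. In the model, $\Lambda(u)$ is the limiting mean number of energies $\sqrt nZ_j$ above the level $\beta^{-1}\log B_n+u$.

The function $\Lambda(u)=ce^{-\theta u}$ gives a stable law of index $\theta/\beta$. More generally, for a measure $\rho$ on $(0,\infty)$, put

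$$\Lambda_\rho(u)=\int e^{-\theta u}\rho(d\theta). \tag{5}$$

This function is finite and satisfies (4) exactly when

$$\rho([2\beta,\infty))=0,\qquad\int\frac{\rho(d\theta)}{2\beta-\theta}<\infty. \tag{6}$$

We call such a measure *admissible* and the law $\mathrm{ID}_\beta(v,\Lambda_\rho)$ *mixed stable*. These are the laws without negative jumps in Urbanik's class $L_\infty$, the closure of the stable laws under convolution and weak convergence [14, 15].

Next, let $\delta>1/(2\beta)$. Denote by $\mathcal P_\delta$ the set of non-increasing right-continuous functions $f:\mathbb R\to(0,\infty)$ such that

$$f(u+\delta)=e^{-1}f(u),\qquad u\in\mathbb R. \tag{7}$$

For $f\in\mathcal P_\delta$, the law $\mathrm{ID}_\beta(0,f)$ is semistable with index $1/(\beta\delta)$. The choice $f(u)=e^{-\lfloor u/\delta\rfloor}$ gives a law of St. Petersburg type [11], whose Lévy measure is discrete.

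## 3. Limit laws for finite alloys

Finitely many components produce no new law, even at the critical values of the parameters.

**Proposition 3.1.** *Every finite alloy has a limit law at every $\beta>0$. This law is normal, or stable without negative jumps.*

The following example has only two values of $\sigma$. It differs from the model of [12] in that the mean of the second component is spread over an interval.

**Example 3.2.** Let $\mu$ have mass $1/2$ at $(0,1)$, and mass $1/2$ distributed uniformly on $[0,2\sqrt2/3]\times\{1/3\}$. For every $\beta>3/\sqrt2$, relation (3) holds with $B_n=n^{-\beta/(2\sqrt2)}e^{\sqrt2\beta n}$. The limit has no Gaussian part, and

$$\nu((x,\infty))=\frac1{4\sqrt\pi}\Big(x^{-\sqrt2/\beta}+\frac14\,x^{-3\sqrt2/\beta}\Big).$$

It is the convolution of two stable laws with different indices, so it is not stable.

Both statements are proved in Section 5.2.

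## 4. Main results

In the three theorems below, $\beta>0$ is fixed and $L$ is a non-degenerate law.

**Theorem 4.1 (Compact alloys).** *$L$ is a limit law at $\beta$ of some compact alloy if and only if $L=\mathrm{ID}_\beta(v,\Lambda_\rho)$, where $v\ge0$ and $\rho$ is admissible and vanishes near $0$. The alloy can be chosen both compact and countable.*

*For a given compact alloy $\mu$, the measure $\rho$ is carried by the set of numbers $\sqrt2/\sigma$, where $(a,\sigma)$ runs over the maximisers of $a+\sqrt2\sigma$ on $\operatorname{supp}\mu$.*

Thus a compact alloy can produce a non-stable Lévy measure only if the maximiser is not unique.

**Theorem 4.2 (Variances bounded from below).** *$L$ is a limit law at $\beta$ of some alloy with $\sigma$ bounded away from zero if and only if $L$ is mixed stable. The alloy can be chosen countable.*

**Theorem 4.3 (Arbitrary alloys).** *$L$ is a limit law at $\beta$ of some alloy if and only if one of the following holds:*

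*(i) $L$ is mixed stable;*

*(ii) $L=\mathrm{ID}_\beta(0,f+\Lambda_\rho)$, where $f\in\mathcal P_\delta$ for some $\delta>1/(2\beta)$, and $\rho$ is a finite measure on $(0,1/\delta)$.*

*In both cases the alloy can be chosen countable.*

The results are summarised in the following table.

| Class of alloys | Set of limit laws (all without negative jumps) |
|---|---|
| finite | normal and stable |
| compact | mixed stable, with indices bounded away from $0$ |
| $\sigma$ bounded away from $0$ | all mixed stable |
| arbitrary | all mixed stable, and the laws in Theorem 4.3(ii) |

The mixed stable laws can fill an entire low-temperature phase.

**Corollary 4.4.** *Let $\beta_0>0$ and $v>0$, and let $\rho\ne0$ be admissible at $\beta_0$. There is a countable alloy, compact if $\rho$ vanishes near $0$, that has a normal limit law at every $\beta<\beta_0$, the limit law $\mathrm{ID}_{\beta_0}(v,\Lambda_\rho)$ at $\beta_0$, and the limit law $\mathrm{ID}_\beta(0,\Lambda_\rho)$ at every $\beta>\beta_0$.*

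**Remark 4.5.** By Theorem 4.3, every non-normal limit law has infinite variance. In particular, Poisson and gamma laws never occur.

The set of limit laws is also not closed under convolution. Take $f(u)=e^{-\lfloor u/\delta\rfloor}$, and convolve $\mathrm{ID}_\beta(0,f)$ with a stable law of index $\alpha\in(0,2]$ without negative jumps. The result is a limit law if and only if $\alpha\le1/(\beta\delta)$.

Indeed, for such $\alpha$ it has the form (ii), the stable term being absorbed into $f$ in the case of equality. Conversely, the jumps of $f$ rule out (i) and determine the value of $\delta$ in (ii). Then (ii) requires $v=0$ and $\Lambda(u)=O(e^{-u/\delta})$ as $u\to-\infty$.

## 5. Proofs

### 5.1. Preliminaries

Let $\Psi=1-\Phi$ and $\varphi=\Phi'$, and let $\xi$ be a standard normal variable. Given a real sequence $(b_n)$ and a finite measure $m$ on $\mathbb H$, put

$$\Lambda_n^m(u)=e^n\int\Psi\Big(\frac{b_n+u-na}{\sigma\sqrt n}\Big)dm,\qquad V_n^m(w)=\int_{-\infty}^w2\beta e^{2\beta u}\Lambda_n^m(u)\,du .$$

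The superscript is omitted when the measure is clear. With $X_n=na+\sigma\sqrt n\,\xi$, Fubini's theorem gives

$$V_n(w)=e^n\int\mathbb E\min\big(e^{2\beta(X_n-b_n)},e^{2\beta w}\big)\,dm. \tag{8}$$

Let $(v,\Lambda)$ be a pair as in Section 2. We say that $m$ has *characteristics $(v,\Lambda)$ along $(b_n)$* if $\Lambda_n\to\Lambda$ at the continuity points of $\Lambda$, and

$$V_n(w)\to V(w):=v+\int_{-\infty}^w2\beta e^{2\beta u}\Lambda(u)\,du. \tag{9}$$

By bounded convergence, (9) for one $w$ implies (9) for all $w$. Characteristics add when measures are added. If $\Lambda_n\to\Lambda$ and the $\Lambda_n$ are dominated by a function satisfying (4), the characteristics are $(0,\Lambda)$. A measure with characteristics $(0,0)$ is called *negligible*.

We use the following classical criterion [6, §25]. Let $Y_{n,j}$, $j\le N_n$, be independent copies of $Y_n\ge0$, where $N_n\to\infty$ and $Y_n\to0$ in probability. The suitably centred sums $\sum_jY_{n,j}$ converge in law if and only if there are $v\ge0$ and a Lévy measure $\nu$ on $(0,\infty)$ such that

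$$N_n\mathbb P(Y_n>x)\to\nu((x,\infty)),\qquad N_n\operatorname{Var}\big(Y_n1_{\{Y_n\le x\}}\big)\to v+\int_{(0,x]}y^2\nu(dy)$$

for all $x>0$ with $\nu(\{x\})=0$. The limit is infinitely divisible with Gaussian variance $v$ and Lévy measure $\nu$.

**Lemma 5.1.** *Let $\mu$ be an alloy.*

*(i) The variables $e^{-\beta b_n}(\mathcal S_n(\beta)-A_n)$ converge in law for some $A_n$ if and only if $\mu$ has some characteristics $(v,\Lambda)$ along $(b_n)$. The limit is then $\mathrm{ID}_\beta(v,\Lambda)$.*

*(ii) If $\lim_{u\to\infty}\limsup_n\Lambda_n(u)=0$ and $V_n(0)\to\infty$, then $\mu$ has a normal limit law.*

*Proof.* (i) Put $Y_n=e^{\beta(\sqrt nZ_1-b_n)}$. Its law is continuous. Since $\sigma>0$, dominated convergence gives

$$\sup_t\mathbb P(|\log Y_n-t|\le R)\to0\qquad\text{for every }R. \tag{10}$$

We first check that $Y_n\to0$ in probability. This is clear if characteristics exist. If instead the sums converge, then $|\mathbb Ee^{itY_n}|^{2\lfloor e^n\rfloor}$ has a positive limit for small $t$. Hence $Y_n-Y_n'\to0$ in probability for an independent copy $Y_n'$. By (10), $\max(Y_n,Y_n')\le2|Y_n-Y_n'|$ with probability tending to one, so again $Y_n\to0$.

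Next, let $T_n=Y_n1_{\{Y_n\le x\}}$. Fix $\varepsilon\in(0,1)$ and choose $q_n$ with $\mathbb P(Y_n>q_n)=\varepsilon$. By (10), $\mathbb P(T_n>q_n/\varepsilon)\ge\varepsilon/4$ for large $n$, so $q_n\le2\sqrt\varepsilon\,\|T_n\|_2$. Therefore

$$\mathbb ET_n\le q_n+\sqrt\varepsilon\,\|T_n\|_2\le3\sqrt\varepsilon\,\|T_n\|_2 .$$

Thus $\operatorname{Var}T_n\sim\mathbb ET_n^2=\mathbb E\min(Y_n,x)^2-x^2\mathbb P(Y_n>x)$. In view of (8), the classical criterion becomes the definition of characteristics.

(ii) Choose $b_n'$ so that (8), with $w=0$ and $b_n'$ in place of $b_n$, equals $1$. For large $n$ we have $b_n'>b_n$ and $1\ge e^{-2\beta(b_n'-b_n)}V_n(0)$. Hence $b_n'-b_n\to\infty$, and $\mu$ has characteristics $(1,0)$ along $(b_n')$. ∎

The substitution $(a,\sigma)\mapsto(\beta a,\beta\sigma)$ reduces any $\beta$ to $1$, and changes $\theta$ and $\delta$ into $\theta/\beta$ and $\beta\delta$. **From now on $\beta=1$**, except in the proofs of Example 3.2 and Corollary 4.4. Put

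$$M_n(\theta)=e^n\int\mathbb Ee^{\theta(X_n-b_n)}dm=e^n\int e^{\theta(na-b_n)+n\theta^2\sigma^2/2}\,dm .$$

From (8) we get, for $0<\theta\le2$,

$$e^{-2|u|}\Lambda_n(u)\le V_n(0)\le M_n(\theta). \tag{11}$$

We also have $0\le M_n(2)-V_n(0)\le M_n(3)$ and $\Lambda_n(u)\le e^{-3u}M_n(3)$. This gives two tests.

**(N)** If $M_n(\theta)\to0$ for some $\theta\in(0,2]$, then $m$ is negligible.

**(G)** If $M_n(2)\to v$ and $M_n(3)\to0$, then $m$ has characteristics $(v,0)$.

For a single component, put $\theta=\sqrt2/\sigma$ and $s=\theta\big(b_n+u-n(a+\sqrt2\sigma)\big)$. The argument of $\Psi$ in $\Lambda_n(u)$ is then $\sqrt{2n}+s/\sqrt{2n}$, and a change of variable gives

$$e^n\Psi\Big(\frac{b_n+u-na}{\sigma\sqrt n}\Big)=\frac{e^{-s}\kappa_n(s)}{\sqrt{4\pi n}},\qquad\kappa_n(s)=\int_0^\infty e^{-y-(s+y)^2/(4n)}dy. \tag{12}$$

Note that $0<\kappa_n\le1$, and that $\kappa_n(s_n)\to1$ if $s_n=o(\sqrt n)$.

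The next lemma turns our examples into countable ones.

**Lemma 5.2.** *Let the alloy $\mu$ have characteristics $(v,\Lambda)$ along $(b_n)$. Suppose that for $\mu$-almost every $(a,\sigma)$ there are $\theta\in(0,2]$ and a real $x<\liminf b_n/n$ such that*

$$1+\theta(a-x)+\theta^2\sigma^2/2<0. \tag{13}$$

*Then some countable alloy carried by $\operatorname{supp}\mu$ has the same characteristics.*

*Proof.* If (13) holds at a point, it holds with the same $\theta$ and $x$ on a compact neighbourhood of that point. By (11), we can therefore write $\mu=\sum_{j\ge1}\mu_j$, with $\mu_j$ carried by a compact set $K_j\subset\operatorname{supp}\mu$, so that $V_n^m(0)\to0$ uniformly over the sub-probability measures $m$ on $K_j$. Choose $n_j$ such that $V_n^m(0)\le2^{-j}$ for all these $m$ and all $n\ge n_j$.

A normal distribution function depends continuously on its parameters in the supremum norm. So there is a finitely supported measure $\mu_j'$ on $K_j$, with the same mass as $\mu_j$, such that $\sup_u|\Lambda_n^{\mu_j}(u)-\Lambda_n^{\mu_j'}(u)|\le2^{-j}$ for all $n<n_j$. Using (11) for $n\ge n_j$, we obtain for every $n$

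$$|V_n^{\mu_j}(0)-V_n^{\mu_j'}(0)|\le2^{-j},\qquad|\Lambda_n^{\mu_j}(u)-\Lambda_n^{\mu_j'}(u)|\le2^{-j}e^{2|u|}.$$

For fixed $j$, both differences tend to $0$ as $n\to\infty$. By dominated convergence, $\sum_j\mu_j'$ has characteristics $(v,\Lambda)$. ∎

### 5.2. Proof of Proposition 3.1 and Example 3.2

**1. Choice of $b_n$.** Let the components $(a_i,\sigma_i)$ be distinct, with weights $w_i>0$. Put $E_i=a_i+\sqrt2\sigma_i$, $E=\max_iE_i$ and $\theta_i=\sqrt2/\sigma_i$. Label the components so that $E_1=E$, and $\theta_i<\theta_1$ for every other $i$ with $E_i=E$. Take

$$b_n=nE-\frac{\log n}{2\theta_1}.$$

By (12), the contribution of component $i$ to $\Lambda_n(u)$ is at most

$$\frac{w_i}{\sqrt{4\pi}}\;n^{(\theta_i/\theta_1-1)/2}\,e^{-n\theta_i(E-E_i)}\,e^{-\theta_iu}. \tag{14}$$

This bound tends to $0$ for $i\neq1$ and is asymptotically exact for $i=1$. Hence $\Lambda_n(u)\to\Lambda(u)=w_1(4\pi)^{-1/2}e^{-\theta_1u}$. If $\theta_1\ge2$, then $V_n(0)\to\infty$ by Fatou's lemma, and Lemma 5.1(ii) gives a normal limit.

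**2. Truncated moments.** Let $\theta_1<2$. By (14), the first component has characteristics $(0,\Lambda)$, and the other components with $E_i=E$ are negligible. Consider a single component with $E_i<E$, and put $t=(E-a_i)/\sigma_i^2>0$. If $t\le2$, it is negligible by (N), because

$$M_n(t)=w_i\,n^{t/(2\theta_1)}\exp\Big\{n\Big(1-\frac{(E-a_i)^2}{2\sigma_i^2}\Big)\Big\}\to0 .$$

If $t>2$, its contribution to $V_n(0)$ lies between

$$M_n(2)\,\Phi\Big(\frac{b_n-na_i-2n\sigma_i^2}{\sigma_i\sqrt n}\Big)\quad\text{and}\quad M_n(2),$$

and the factor $\Phi(\cdot)$ tends to $1$. Now $M_n(2)=w_in^{1/\theta_1}e^{\gamma n}$ with a constant $\gamma$, so it tends either to $0$ or to $\infty$.

Consequently, either $V_n^\mu(0)\to\infty$ or $\mu$ has characteristics $(0,\Lambda)$. Lemma 5.1 gives a normal or a stable limit, respectively. By the convergence of types theorem, any other limit law is an affine image of this one.

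**3. The example.** Take $b_n=\sqrt2\,n-(\log n)/(2\sqrt2)$. By (12), the contribution of the atom is bounded by, and converges to, $(4\sqrt\pi)^{-1}e^{-\sqrt2u}$.

For the uniform part, put $\ell=2\sqrt2/3$, $\theta=3\sqrt2$ and $x=\theta n(\ell-a)$. Since $\ell\theta=4$, formula (12) shows that its contribution is

$$\frac{e^{-\theta u}}{16\sqrt\pi}\int_0^{4n}e^{-x}\,\kappa_n\big(x+\theta u-\tfrac32\log n\big)\,dx .$$

The integral is at most $1$ and tends to $1$. For $2\beta>3\sqrt2$, the sum of the two bounds satisfies (4), and Lemma 5.1(i) applies. ∎

### 5.3. Mixtures of exponentials

Let the alloy $\mu$ have characteristics $(v,\Lambda)$ along $(b_n)$. In particular, $\sup_n\Lambda_n(u)<\infty$ for each $u$. Put

$$z=\frac{b_n-na}{\sigma\sqrt n},\qquad\tau=\frac1{\sigma\sqrt n},\qquad r_n=\sqrt{1+1/n}.$$

Then $\Lambda_n(u)=e^n\int\Psi(z+\tau u)\,d\mu$. Define also

$$\widetilde\Lambda_n(u)=e^n\int\Psi\big(r_n(z+\tau u)\big)\,d\mu .$$

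We use the standard bounds $t\le\varphi(t)/\Psi(t)\le1+t_+$ and $|t|\varphi(t)\le(1+t_+^2)\Psi(t)$, valid for all real $t$. The second one implies

$$|\Psi(t)-\Psi(r_nt)|\le(r_n-1)|t|\varphi(t)\le\frac{1+t_+^2}{2n}\,\Psi(t). \tag{15}$$

Using (15) for $t<0$ and monotonicity for $t\ge0$, we get

$$\widetilde\Lambda_n\le(1+1/n)\,\Lambda_n. \tag{16}$$

**Lemma 5.3.** *Consider either of the following cases:*

*(i) $\sigma\ge\sigma_0>0$ $\mu$-almost everywhere, and $h_n=\Lambda_n$;*

*(ii) $\mu$ is arbitrary, and $h_n=\Lambda_n-\widetilde\Lambda_n$.*

*Then there is a finite positive measure $\eta$ on $(0,\infty)$ such that, along a subsequence, $h_n(u)\to\Lambda_\eta(u)<\infty$ for all $u$.*

*Proof.* Let $D_n(t)=\Psi(t)$ in case (i), and $D_n(t)=\Psi(t)-\Psi(r_nt)$ in case (ii). Then $h_n(u)=e^n\int D_n(y)\,d\mu$ with $y=z+\tau u$, and $0\le D_n\le\Psi$ on $[0,\infty)$.

Let $\eta_n$ be the image of the measure $e^nD_n(z)1_{\{z\ge n^{1/4}\}}\,\mu$ under the map $\theta=z\tau$. Its mass is at most $\Lambda_n(0)$. Pass to a subsequence along which $\eta_n\to\eta$ vaguely on $[0,\infty)$.

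Fix $u$, and fix $K>0$ with $\eta(\{K\})=0$. For large $n$, the sets

$$G_0=\{z\ge n^{1/4},\ z\tau\le K\},\qquad G_1=\{y\le2n^{1/4}\},\qquad G_2=\{y>2n^{1/4},\ y\tau>K/2\}$$

cover $\mathbb H$. Indeed, outside $G_1\cup G_2$ we have $\tau\le Kn^{-1/4}$. Hence $y/2\le z\le2y$ for large $n$, and the point lies in $G_0$.

**1. The set $G_0$.** Here $\tau\le Kn^{-1/4}$. Since $\Psi(t)\sim\varphi(t)/t$ as $t\to\infty$,

$$\Psi(ry)=\Psi(rz)\,e^{-\theta u}(1+o(1))$$

uniformly on $G_0$, both for $r=1$ and for $r=r_n$. So $D_n(y)=D_n(z)e^{-\theta u}+o(\Psi(z))$, and

$$e^n\int_{G_0}D_n(y)\,d\mu\to\int_{[0,K]}e^{-\theta u}\eta(d\theta).$$

**2. The set $G_1$.** We claim that $e^n\int_{G_1}|D_n(y)|\,d\mu\to0$. In case (ii), inequality (15) bounds this quantity by $(1+4\sqrt n)\Lambda_n(u)/(2n)$.

In case (i) we have $\tau\le1/(\sigma_0\sqrt n)$. For fixed $w>0$, the upper bound on $\varphi/\Psi$ gives, uniformly on $G_1$,

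$$\Psi(y)\le\Psi(y+\tau w)\,e^{\tau w(1+2n^{1/4}+\tau w)}=(1+o(1))\,\Psi(y+\tau w).$$

The upper limit of our quantity is thus at most $\limsup_n\Lambda_n(u+w)$. Letting $w\to\infty$ proves the claim.

**3. The set $G_2$.** The lower bound on $\varphi/\Psi$ gives

$$\log\frac{\Psi(y-\tau)}{\Psi(y)}\ge\frac y2\min\Big(\tau,\frac y2\Big)\ge\min\Big(\frac K4,\sqrt n\Big).$$

Hence $e^n\int_{G_2}|D_n(y)|\,d\mu\le e^{-K/4}\Lambda_n(u-1)$ for large $n$.

**4. Conclusion.** Letting first $n$ and then $K$ tend to infinity, we obtain $h_n(u)\to\int_{[0,\infty)}e^{-\theta u}\eta(d\theta)$. Since $h_n\le\Lambda_n$, this limit is finite and tends to $0$ as $u\to\infty$. The latter fact means that $\eta(\{0\})=0$. ∎

### 5.4. Proof of Theorem 4.1

**1. Necessity.** Let a compact alloy $\mu$ have a limit law. By Lemma 5.1, it has characteristics $(v,\Lambda)$ along $b_n=\log B_n$. By Lemma 5.3(i), $\Lambda=\Lambda_\rho$, where $\rho$ is a vague limit of the measures $\eta_n$ from the proof of that lemma. By (4), $\rho$ is admissible.

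Assume $\rho\ne0$, so that $\Lambda_n(0)$ has a finite positive limit. Let $E$ be the maximum of $a+\sqrt2\sigma$ on $\operatorname{supp}\mu$. We show that $b_n/n\to E$.

If $b_n/n\ge E+\varepsilon$ along a subsequence, then (12) gives $\Lambda_n(0)\to0$ along it. If $b_n/n\le E-\varepsilon$ along a subsequence, then $z\le(\sqrt2-\varepsilon')\sqrt n$ on a fixed neighbourhood of a maximiser, for some $\varepsilon'>0$. This gives $\Lambda_n(0)\to\infty$ along it. Both cases are impossible.

By (12), the components with $a+\sqrt2\sigma<E-\varepsilon$ therefore contribute $o(1)$ to the mass of $\eta_n$. For the other components,

$$z\tau=\frac{b_n/n-a}{\sigma^2}=\frac{\sqrt2}\sigma+O(\varepsilon)+o(1).$$

Letting $\varepsilon\to0$ and using compactness, we obtain the last assertion of the theorem. In particular, $\rho$ vanishes near $0$.

**2. Construction of the jump part.** Let $\rho$ be admissible and carried by $[\theta_0,2)$, with $\theta_0>0$. Put

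$$c=\frac3{2\theta_0},\qquad q=q(\theta)=c\theta-\frac12\ge1,\qquad b_n=-c\log n .$$

For $\varepsilon\in(0,1/2)$, let $m_1$ be the image of the measure

$$\sqrt{4\pi}\;\frac{\theta^qt^{q-1}}{\Gamma(q)}\,1_{\{0<t<\varepsilon\}}\,dt\,\rho(d\theta)$$

under the map $(a,\sigma)=(-2/\theta-t,\ \sqrt2/\theta)$. Here $a+\sqrt2\sigma=-t$. Apply (12) and substitute $x=\theta nt$. By the choice of $q$, all powers of $n$ cancel:

$$\Lambda_n^{m_1}(u)=\int e^{-\theta u}\int_0^{\theta n\varepsilon}\frac{x^{q-1}e^{-x}}{\Gamma(q)}\,\kappa_n(x+\theta u-c\theta\log n)\,dx\,\rho(d\theta).$$

The inner integral is at most $1$ and tends to $1$. Hence $m_1$ has characteristics $(0,\Lambda_\rho)$.

**3. Construction of the Gaussian part.** Let $m_2$ be the image of $v\,2^{2c}t^{2c-1}\Gamma(2c)^{-1}1_{\{0<t<\varepsilon\}}\,dt$ under the map $(a,\sigma)=(-3/4-t,\ 1/2)$. For this measure,

$$M_n(2)=v\int_0^\varepsilon\frac{(2n)^{2c}t^{2c-1}}{\Gamma(2c)}e^{-2nt}dt\to v,\qquad M_n(3)=O(n^{3c}e^{-n/8}).$$

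By (G), its characteristics are $(v,0)$.

**4. Conclusion.** For small $\varepsilon$, the mass of $m_1+m_2$ is less than $1$. Put the remaining mass at $(-2,1)$. It is negligible, since its $M_n(2)$ is at most $n^{2c}e^{-n}$. We obtain a compact alloy with characteristics $(v,\Lambda_\rho)$.

Finally, $b_n/n\to0$. At $x=0$, the left-hand side of (13) equals $-\theta t$ on $m_1$ if we take $\theta=\sqrt2/\sigma$. With $\theta=2$, it equals $-2t$ on $m_2$ and $-1$ at the atom. Hence at each of these points (13) also holds with some $x<0$, and Lemma 5.2 gives a countable compact alloy. ∎

### 5.5. Proof of Theorem 4.2

Necessity follows from Lemmas 5.1 and 5.3(i).

The preceding construction needs $q(\theta)>0$, so it does not reach arbitrarily small indices. We replace it by one in which the means are unbounded and the top energies are of order $n\log n$.

**Lemma 5.4.** *Let $\delta>0$ and $R\ge1$, and let $\rho$ be an admissible measure carried by $(0,1/\delta)$. There is a measure $m_1$ on $\mathbb H$, of mass at most $\sqrt2e^{-R}\Lambda_\rho(0)$, with characteristics $(0,\Lambda_\rho)$ along $b_n=\delta n\log n$. If $\delta=1/4$, it is carried by $\{\sigma\ge1/2\}$.*

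*Proof.* **1. Definition.** For $\theta\in(0,1/\delta)$, put

$$p=\theta\delta\in(0,1),\qquad\sigma_\theta^2=2(1-p)/\theta^2 .$$

Let $m^\theta$ be the image of $\sqrt{(2-p)/p}\;e^{-x}1_{\{x>R/p\}}\,dx$ under the map

$$(a,\sigma)=\big(\delta\log(x/p)-\theta\sigma_\theta^2,\ \sigma_\theta\big),$$

and let $m_1=\int m^\theta\rho(d\theta)$. The mass of $m^\theta$ is at most $\sqrt{2/p}\,e^{-R/p}\le\sqrt2e^{-R}$. If $\delta=1/4$ and $\theta<2$, then $\sigma_\theta>1/2$.

**2. The density of levels.** Put $k=np$ and substitute $x=ke^s$. Then $b_n+u-na=(u-n\delta s)+n\theta\sigma_\theta^2$. If $\psi$ is the density of $\mathcal N(0,n\sigma_\theta^2)$, it follows that

$$e^n\psi(b_n+u-na)=\psi(u-n\delta s)\,e^{-\theta u+ks+k}.$$

As a function of $s$, $n\delta\,\psi(u-n\delta s)$ is the density of $\zeta=(u+\sigma_\theta\sqrt n\,\xi)/(n\delta)$. Since $k=\theta n\delta$, we obtain

$$-\frac d{du}\Lambda_n^{m^\theta}(u)=\theta e^{-\theta u}J_n(\theta,u),\qquad J_n(\theta,u)=\sqrt{\frac{2-p}p}\;\mathbb E\big[g_k(\zeta)1_{\{ke^\zeta>R/p\}}\big],$$

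where $g_k(s)=\exp\{s-k(e^s-1-s)\}$. The maximum of $g_k$ is attained at $e^s=1+1/k$, so $g_k\le2$ for $k\ge1$.

For fixed $\theta$ and $u$, we have $\zeta\to0$ and $k\zeta^2/2\to(1-p)\xi^2/p$. By bounded convergence,

$$J_n(\theta,u)\to\sqrt{\frac{2-p}p}\;\mathbb Ee^{-(1-p)\xi^2/p}=1 .$$

**3. A uniform bound.** We show that $J_n\le C$ for $n\ge2$, with an absolute constant $C$. If $p\ge1/2$, then $k\ge1$ and $J_n\le2\sqrt3$.

If $p<1/2$, the density of $\zeta$ is at most $p\sqrt n/\sqrt{4\pi(1-p)}\le p\sqrt n$. Therefore

$$J_n\le\sqrt{2k}\int g_k(s)1_{\{ke^s>R/p\}}\,ds=\sqrt2\,e^kk^{-k-1/2}\int_{R/p}^\infty x^ke^{-x}dx .$$

For $k\ge1$, this is bounded by Stirling's formula. For $k<1$ we have $e^kk^{-k}\le e$. Moreover, on the range of integration $x^k\le x$ and $k^{-1/2}\le p^{-1/2}\le x^{1/2}$. Hence $J_n\le\sqrt2\,e\,\Gamma(5/2)$ in this case.

Integrating in $u$ and $\theta$, we get $\Lambda_n^{m_1}\le C\Lambda_\rho$ and $\Lambda_n^{m_1}\to\Lambda_\rho$. ∎

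Now let $L=\mathrm{ID}_1(v,\Lambda_\rho)$, and take $m_1$ from Lemma 5.4 with $\delta=1/4$. Let $m_2$ be the image of $v(4\pi t)^{-1/2}e^{-t/2}1_{\{t>R\}}\,dt$ under the map

$$(a,\sigma)=\big(\tfrac14\log t-\tfrac5{16},\ \tfrac14\big).$$

Using $\Gamma(k+\frac12)\sim\sqrt{2\pi}\,(k/e)^k$ with $k=n\theta/4$, we find for $m_2$ that

$$M_n(\theta)=v\,e^{n(1-5\theta/16+\theta^2/32)}\int_R^\infty\Big(\frac tn\Big)^{n\theta/4}\frac{e^{-t/2}}{\sqrt{4\pi t}}\,dt=v\,e^{nH(\theta)}(1+o(1)),$$

where

$$H(\theta)=1-\frac{5\theta}{16}+\frac{\theta^2}{32}+\frac\theta4\log\frac\theta{2e}.$$

We have $H(2)=0$ and $H(3)=\frac34\log\frac32-\frac{13}{32}<0$. By (G), $m_2$ has characteristics $(v,0)$.

For large $R$, the mass of $m_1+m_2$ is less than $1$. Put the remaining mass at $(0,1)$. It is negligible by (N), since $b_n/n\to\infty$. The resulting alloy has $\sigma\ge1/4$ and characteristics $(v,\Lambda_\rho)$. Because $b_n/n\to\infty$, condition (13) holds everywhere, and Lemma 5.2 makes the alloy countable. ∎

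### 5.6. Proof of Theorem 4.3

**1. Comparison of the sizes $n$ and $n+1$.** Let an alloy $\mu$ have a limit law, and let $(v,\Lambda)$ be its characteristics along $b_n=\log B_n$. Put $\delta_n=b_{n+1}-(1+1/n)b_n$. For every component,

$$r_n(z+\tau u)=\frac{b_{n+1}+(1+1/n)u-\delta_n-(n+1)a}{\sigma\sqrt{n+1}}.$$

Since $\mu$ is the same for both sizes,

$$\widetilde\Lambda_n(u)=e^{-1}\Lambda_{n+1}\big((1+1/n)u-\delta_n\big). \tag{17}$$

Choose a subsequence along which the conclusion of Lemma 5.3(ii) holds and $\delta_n\to\delta\in[-\infty,\infty]$. Both $\Lambda_n$ and $\Lambda_{n+1}$ converge to $\Lambda$ along it, because (3) holds along the full sequence.

If $\delta=+\infty$, then $\widetilde\Lambda_n\to0$ by (17), so $\Lambda=\Lambda_\eta$. If $\delta=-\infty$, then (16) and (17) give $\Lambda(w)\le e\Lambda(u)$ for all continuity points $u$ and $w$, so $\Lambda=0$. In both cases (i) holds.

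If $\delta$ is finite, we obtain

$$\Lambda(u)=\Lambda_\eta(u)+e^{-1}\Lambda(u-\delta) \tag{18}$$

outside a countable set. By right-continuity, (18) holds for all $u$.

**2. Solution of (18).** Iterating, we get

$$\Lambda(u)=\sum_{j=0}^{k-1}e^{-j}\Lambda_\eta(u-j\delta)+e^{-k}\Lambda(u-k\delta).$$

As $k\to\infty$, the sum increases to $\Lambda_\rho(u)$, where

$$\rho(d\theta)=\sum_{j\ge0}e^{j(\theta\delta-1)}\eta(d\theta).$$

Since $\Lambda_\rho(0)\le\Lambda(0)$, the measure $\rho$ is finite, and so it is carried by $\{\theta\delta<1\}$. The remainder decreases to a function $f=\Lambda-\Lambda_\rho\ge0$. This function is non-increasing and right-continuous, and it satisfies $f(u-\delta)=ef(u)$.

If $f=0$, then (i) holds. Otherwise monotonicity forces $\delta>0$, and $f$ is positive everywhere. Moreover,

$$\int_{-\infty}^0e^{2u}f(u)\,du=\sum_{j\ge0}e^{j(1-2\delta)}\int_{-\delta}^0e^{2u}f(u)\,du .$$

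By (4) this is finite, so $\delta>1/2$. Thus $f\in\mathcal P_\delta$, and $\rho$ is carried by $(0,1/\delta)$.

**3. Exclusion of the Gaussian part.** Suppose that $f\ne0$, and let $w\le0$. By (17), a change of variable and (16),

$$V_{n+1}\big((1+1/n)w-\delta_n\big)=(1+1/n)\,e^{1-2\delta_n}\int_{-\infty}^w2e^{2(1+1/n)u}\,\widetilde\Lambda_n(u)\,du\le(1+1/n)^2e^{1-2\delta_n}V_n(w).$$

The functions $V_n$ are monotone and $V$ is continuous, so (9) holds locally uniformly. Hence $V(w-\delta)\le e^{1-2\delta}V(w)$. Letting $w\to-\infty$ gives $v\le e^{1-2\delta}v$. Since $\delta>1/2$, we conclude that $v=0$, and (ii) holds.

**4. Construction of the semistable part.** The laws in (i) are attained by Theorem 4.2. Let $f$, $\delta$ and $\rho$ be as in (ii), and take $b_n=\delta n\log n$ and $R\ge1$. Define a measure $\lambda$ on $(R,\infty)$ by $\lambda((t,\infty))=f(\delta t)$ for $t\ge R$. Let $m_2$ be its image under the map

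$$(a,\sigma)=(\delta\log t,\ t^{-2}).$$

For $n>R^2$, split $\lambda$ at $t=\sqrt n$. The part $t\le\sqrt n$ contributes at most $f(\delta R)e^{3n-\delta n\log n}$ to $M_n(2)$. By (11), its contributions to $\Lambda_n(u)$ and $V_n(0)$ tend to $0$.

For $t>\sqrt n$ we have $|X_n-na|\le|\xi|/\sqrt n$. The contribution of this part to $\Lambda_n(u)$ therefore lies between $\mathbb Ef_n(u+|\xi|/\sqrt n)$ and $\mathbb Ef_n(u-|\xi|/\sqrt n)$, where, by (7),

$$f_n(w)=e^n\lambda\big\{t>\sqrt n:\ n\delta\log t>b_n+w\big\}=f\Big(\delta\max\big(\sqrt n,\ ne^{w/(n\delta)}\big)-n\delta\Big).$$

The argument of $f$ on the right is at least $w$, and it tends to $w$ locally uniformly. Also $f(w)\le Ce^{-w/\delta}$ by (7). Hence both expectations converge to $f(u)$ at the continuity points of $f$, and both are at most $Ce^{-u/\delta}\,\mathbb Ee^{|\xi|/\delta}$. This bound satisfies (4), since $1/\delta<2$. So $m_2$ has characteristics $(0,f)$.

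**5. Conclusion.** The measure $\rho$ is admissible, so Lemma 5.4 provides $m_1$ with characteristics $(0,\Lambda_\rho)$ along the same sequence $(b_n)$. For large $R$, the mass of $m_1+m_2$ is less than $1$. Put the remaining mass at $(0,1)$, where it is negligible. The resulting alloy has characteristics $(0,f+\Lambda_\rho)$, and Lemma 5.2 makes it countable. ∎

### 5.7. Proof of Corollary 4.4

By Theorem 4.1 or 4.2 and Lemma 5.1, there is an alloy of the required kind with characteristics $(v,\Lambda_\rho)$ at $\beta_0$. The functions $\Lambda_n$ do not depend on $\beta$. For $\beta>\beta_0$,

$$\int_{-\infty}^we^{2\beta u}\Lambda_n(u)\,du\le e^{2(\beta-\beta_0)w}\int_{-\infty}^we^{2\beta_0u}\Lambda_n(u)\,du .$$

Letting $n\to\infty$ and then $w\to-\infty$, we see that the characteristics at $\beta$ are $(0,\Lambda_\rho)$.

For $\beta<\beta_0$, the inequality is reversed. Since $v>0$, the same passage to the limit gives $V_n(0)\to\infty$ at $\beta$, and Lemma 5.1(ii) applies. ∎

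## Appendix A. Previous research

**Two-component alloys.** Molchanov and Panov [12] take $\mu$ with mass $1/2$ at each of the points $(0,1)$ and $(a,\sigma)$. They prove a central limit theorem for $\beta$ below an explicit threshold. Above a second threshold they obtain a stable limit, of index $\sqrt2/\beta$ if $a<\sqrt2(1-\sigma)$ and of index $\sqrt2/(\beta\sigma)$ if $a>\sqrt2(1-\sigma)$. The line $a=\sqrt2(1-\sigma)$ is exactly where the maximiser in Theorem 4.1 is not unique. Proposition 3.1 shows that no other law appears on this line or between the thresholds. Our reduction to tails and truncated moments in Section 5.1 is the usual one, as in [1, 3, 9, 12].

**Sums of exponential densities.** Superpositions of exponential intensities arise for independent and competing particle systems in the work of Liggett [10] and of Ruzmaikina and Aizenman [13]. The idea that a strongly smoothed tail is locally such a superposition is present there, and Lemma 5.3(i) is a version of it. Part (ii) covers alloys for which the tail itself is not of this form.

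Derrida and Mottishaw [5] compute overlaps for a Poisson REM whose density of levels is a sum of exponentials. As a possible realisation, they suggest two groups of Gaussian levels with the same ground state energy to leading order. For finite alloys, (14) shows that all exponentials but one are suppressed at the top level by at least a power of $n$. Example 3.2 and the construction in Section 5.4 compensate for these powers with a fixed mixing measure.

**Semistable laws.** Kabluchko [9] found semistable laws for sums of random exponentials whose energies are lattice random walks. There they occur only as subsequential limits, and the full sequence does not converge. In Theorem 4.3(ii), the energies have densities and the convergence holds along all $n$.
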